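\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[The]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PK}{\mathcal P_K}

\begin{document}
\title{The worst-case size of the sequential block bootstrap test in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the level of the block bootstrap CUSUM test of Sharipov, Tewes and Wendler extends beyond a fixed stationary process. The noise satisfies their moment and dependence conditions with uniform constants, has a long-run covariance with trace bounded below, and is multiplied by a deterministic scalar factor of bounded variation. For real-valued data we find the worst asymptotic size exactly; it is $0.349$ at nominal level $\alpha=0.05$. Doubling the critical value restores the level in every Hilbert space, and in infinite dimension every smaller factor has worst-case size one. For the uncorrected test in infinite dimension we give the worst asymptotic size as an explicit function of the block length and of bounds on the serial correlation and the change in variance. It rises from $\alpha$ to $1/2$ and then jumps to one. The value at the jump is left open.
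\end{abstract}

\section{Introduction and main results}
\subsection{Introduction}

A change in the mean of a functional time series can be tested for without dimension reduction \cite{STW,ARS}. For observations $Y_1,\dots,Y_n$ in a Hilbert space $H$, Sharipov, Tewes and Wendler \cite{STW} use the statistic
\[
T_n=\max_{1\le m<n}\frac1{\sqrt n}\Big\|\sum_{i=1}^mY_i-\frac mn\sum_{i=1}^nY_i\Big\|
\]
and take the critical value from the nonoverlapping block bootstrap. Building on \cite{DSW}, they show that this test has asymptotic level $\alpha$ for each fixed stationary process that satisfies moment and near epoch dependence conditions. Two questions remain. The hypothesis being tested is $EY_1=\dots=EY_n$, which allows the variance to change over time. Also, nothing is assumed about the eigenvalues of the covariance operator, and one may ask whether the level is kept uniformly in them.

Both issues are known to matter. A changing variance puts a time change into the limit of partial sum statistics \cite{CT,GHK}, and other bootstrap schemes have been designed to reproduce it \cite{Zhou,HR}. B\"ucher and Decker \cite{BD} prove uniform level bounds for a block multiplier bootstrap in Hilbert spaces, assuming stationary noise, exponential tails and polynomially decaying eigenvalues. For independent vectors, Fang and Koike \cite{FK} justify the bootstrap for the Euclidean norm in growing dimension. They also show that multipliers with nonconstant squares spoil the Gaussian approximation once the dimension is comparable to the sample size. In high-dimensional regression the bootstrap can be conservative or liberal \cite{EP}. As far as we know, the worst-case size of the test of \cite{STW} has not been determined in either situation.

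We study the null model $Y_i=\mu+\sigma_iX_i$. The $\sigma_i$ are deterministic scalars of bounded variation with mean square one. The stationary process $X$ ranges over the class of \cite{STW}, with uniform constants and a lower bound on the trace of the long-run covariance. The block length $p$ and the number of blocks $k$ tend to infinity, and $\alpha<1/2$. We obtain three results, each consisting of an upper bound and a matching example.
\begin{enumerate}
\item For $H=\R$ the worst asymptotic size is the probability that the maximum modulus of a standard Brownian motion on $[0,1]$ exceeds the Kolmogorov critical value.
\item In every $H$, twice the bootstrap critical value gives asymptotic level $\alpha$. If $\dim H=\infty$, every factor below two has worst-case size one.
\item Let $\dim H=\infty$ and $|\sigma_i^2-1|\le\rho_n$, and let $\kappa>0$ bound the serial correlation in the sense of \eqref{kappa} below. Put $b=\lim\sqrt{k/2}\,(\rho_n^2+\kappa/p)$ and $z=\Phi^{-1}(1-\alpha)$. If the constants of the class are large enough, the worst-case size of the uncorrected test tends to
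\[
1-\Phi\big(\sqrt{z^2-b^2}\big)\quad\text{for }b<z,\qquad\text{and to }1\quad\text{for }b>z .
\]
\end{enumerate}
The upper bounds need no condition on the decay of the eigenvalues. The examples are built from independent or first order autoregressive Gaussian sequences, so higher moments or faster polynomial mixing rates would not remove them. We do not treat covariance operators whose shape, as opposed to scale, changes over time.

Section \ref{S12} contains two maximal inequalities for Brownian motion. Section \ref{S13} gives uniform approximations for $T_n$ and its bootstrap version. Section \ref{S2} derives the worst-case sizes and treats the Cram\'er--von Mises test. All proofs are in the appendix.

\subsection{Maximal inequalities for time-changed Brownian motion}\label{S12}

Let $H$ be a separable real Hilbert space, and let $W$ be a Brownian motion in $H$ such that $W(1)$ has covariance operator $S\neq0$. A \emph{time change} is a continuous nondecreasing map $\eta$ of $[0,1]$ onto itself. Put
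\[
Z_\eta=\max_{0\le t\le1}\|W(\eta(t))-tW(1)\|,\qquad Z=\max_{0\le t\le1}\|W(t)-tW(1)\| .
\]
Under a changing variance, $Z_\eta$ describes the test statistic and $Z$ its bootstrap version.

\begin{The}\label{Tineq}
Let $x>0$.
\begin{enumerate}
\item[(i)] If $H=\R$, then $\sup_\eta P(Z_\eta>x)=P(\max_{0\le t\le1}|W(t)|>x)$, where the supremum is over all time changes.
\item[(ii)] For every $H$, $S$ and $\eta$ we have $P(Z_\eta>2x)\le P(Z>x)$.
\end{enumerate}
\end{The}

\subsection{Uniform approximation of the sequential bootstrap}\label{S13}

We write $\|\cdot\|_{\tr}$ and $\|\cdot\|_{\HS}$ for the trace norm and the Hilbert--Schmidt norm. For centered $V,V'$ let $\Cov(V,V')=E[V\otimes V']$, where $(x\otimes y)h=\langle x,h\rangle y$.

Let $(X_i,\xi_i)_{i\in\mathbb Z}$ be stationary, with $X_i$ centered and $H$-valued. Let $\beta(m)$ be the coefficients of absolute regularity of $(\xi_i)$. With $\mathcal F_l^m=\sigma(\xi_l,\dots,\xi_m)$, the constants of $L_1$-near epoch dependence are $a_m=E\|X_0-E[X_0|\mathcal F_{-m}^m]\|$. Define
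\[
\Gamma_h=\Cov(X_0,X_h),\quad S=\sum_{h\in\mathbb Z}\Gamma_h,\quad S_p=\sum_{|h|<p}\Big(1-\frac{|h|}p\Big)\Gamma_h,\quad B=\sum_{h\in\mathbb Z}|h|\Gamma_h .
\]
Fix $\delta>0$. The class $\PK$ consists of all such processes with
\begin{enumerate}
\item $E\|X_0\|^{4+\delta}\le K$,
\item $\sum_{m\ge1}m^2a_m^{\delta/(\delta+3)}\le K$,
\item $\sum_{m\ge1}m^2\beta(m)^{\delta/(\delta+4)}\le K$,
\item $\tr S\ge1/K$.
\end{enumerate}
Conditions 1--3 are those of \cite{STW}. They imply that the series for $S$ and $B$ converge in trace norm (Lemma \ref{Lcoup}). The observations are
\[
Y_i=\mu+\sigma_iX_i,\qquad i=1,\dots,n,
\]
where $\sigma$ belongs to the set $\Sigma_{n,K}$ of nonnegative sequences with $\sum_i\sigma_i^2=n$ and $\sum_i|\sigma_{i+1}-\sigma_i|\le K$. Let $\eta_n$ be the piecewise linear time change with $\eta_n(m/n)=n^{-1}\sum_{i\le m}\sigma_i^2$, and put
\[
\rho=\max_i|\sigma_i^2-1|,\qquad D=2\eta_n(1/2)-1 .
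\]
The number $D$ compares the variance in the two halves of the sample, and $|D|\le\rho$.

Throughout, $p=p(n)\to\infty$ and $k=\lfloor n/p\rfloor\to\infty$. The first $N=kp$ observations are cut into $k$ consecutive blocks, from which $k$ blocks are drawn with replacement and concatenated. Let $T_n^*$ be the CUSUM statistic of this sample of size $N$.

We write $V_n\approx_\eps V_n'$ if the bounded Lipschitz distance between the laws of $V_n/\eps_n$ and $V_n'/\eps_n$ tends to zero. For $T_n^*$ this refers to the conditional law given the data, and the convergence is in probability. The letter $\zeta$, with or without indices, denotes standard normal variables that are independent of everything else. For a self-adjoint trace class operator $A$ and a fixed orthonormal basis $(e_i)$, let
\[
Q(A)=\sum_{i,j}\langle Ae_i,e_j\rangle\zeta_i\zeta_j .
\]
This variable is linear in $A$ and has mean $\tr A$ and variance $2\|A\|_{\HS}^2$. For $A\ge0$ it is distributed as the squared norm of an $N(0,A)$ vector.

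\begin{The}\label{Tapprox}
Fix $K$, and let $X\in\PK$ and $\sigma\in\Sigma_{n,K}$ depend on $n$ in an arbitrary way.
\begin{enumerate}
\item[(i)] We have $T_n\approx_1Z_{\eta_n}$ and $T_n^*\approx_1Z$.
\item[(ii)] If $\eps_n=\|S\|_{\HS}+k^{-1/2}+p^{-1}+\rho^2\to0$, then
\[
4T_n^2\approx_\eps Q(S)+D^2\tr S,\qquad 4T_n^{*2}\approx_\eps Q(S_p)+\sqrt{2/k}\,(\tr S)\,\zeta .
\]
\end{enumerate}
\end{The}

When $\|S\|_{\HS}\to0$, the variables in (i) are asymptotically constant, and (i) does not determine the size of the test. Part (ii) shows three effects on a finer scale. A change in variance moves the statistic up by $D^2\tr S$. Cutting the sample into blocks replaces $S$ by $S_p$. Drawing blocks repeatedly adds independent normal noise to the bootstrap statistic.

\section{Application to change point tests}\label{S2}

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. Let $q_n^*$ be the exact lower $(1-\alpha)$-quantile of $T_n^*$ given the data. The test of \cite{STW} rejects if $T_n>q_n^*$.

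\subsection{Change in the mean: the smallest valid multiple of the critical value}

For $c>0$ let
\[
\bar\alpha(c)=\sup_K\ \limsup_{n\to\infty}\ \sup_{X\in\PK,\ \sigma\in\Sigma_{n,K}}P(T_n>c\,q_n^*).
\]

\begin{The}\label{Tfactor}
\begin{enumerate}
\item[(i)] Let $H=\R$, let $W_0$ be a standard Brownian motion, and let $x_\alpha$ be the $(1-\alpha)$-quantile of the Kolmogorov distribution. Then
\[
\bar\alpha(c)=P\Big(\max_{0\le t\le1}|W_0(t)|>c\,x_\alpha\Big).
\]
\item[(ii)] For every $H$ we have $\bar\alpha(2)\le\alpha$.
\item[(iii)] If $\dim H=\infty$, then $\bar\alpha(c)=1$ for all $c<2$.
\end{enumerate}
\end{The}

For $H=\R$ and $\alpha=0.05$ this gives $\bar\alpha(1)\approx0.349$, and the smallest valid factor is about $2.241/1.358\approx1.65$. In infinite dimension the smallest valid factor is $2$, whatever $\alpha$ is.

\subsection{Change in the mean: the size of the uncorrected test}

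We now bound the change in variance by $\rho\le\rho_n$ and the serial correlation by
\begin{equation}\label{kappa}
\tr B^+\le\kappa\tr S,
\end{equation}
where $B^+$ is the positive part of $B$. For $X_i=\psi X_{i-1}+\xi_i$ with independent $\xi_i$ and $\psi\in(0,1)$, equality holds with $\kappa=2\psi/(1-\psi^2)$. Let $\pi_n$ be the supremum of $P(T_n>q_n^*)$ over all $X\in\PK$ with \eqref{kappa} and all $\sigma\in\Sigma_{n,K}$ with $\rho\le\rho_n$.

\begin{The}\label{Tsize}
Let $\dim H=\infty$ and $\kappa>0$. There is $K_0=K_0(\delta,\kappa)$ such that the following holds for $K\ge K_0$. If
\[
b_n=\sqrt{\frac k2}\,\Big(\rho_n^2+\frac\kappa p\Big)\to b\in[0,\infty],
\]
then
\[
\lim_{n\to\infty}\pi_n=\begin{cases}1-\Phi\big(\sqrt{z^2-b^2}\big)&\text{if }b<z,\\ 1&\text{if }b>z.\end{cases}
\]
If $b=z$, then $\liminf\pi_n\ge1/2$.
\end{The}

\begin{Cor}\label{Ciff}
Let $\dim H=\infty$ and $K\ge K_0(\delta,1)$. The test has asymptotic level $\alpha$ uniformly over $X\in\PK$ and $\sigma\in\Sigma_{n,K}$ with $\rho\le\rho_n$ if and only if
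\[
\rho_n=o\big((p/n)^{1/4}\big)\qquad\text{and}\qquad p/n^{1/3}\to\infty .
\]
\end{Cor}

\begin{Rem}
The order $p\asymp n^{1/3}$, which is optimal for variance estimation \cite{Car}, does not keep the level uniformly even under stationarity. Take $p\sim n^{1/3}$, $\rho_n=0$, $\alpha=0.05$, and the values of $\kappa$ that belong to $\psi=0.5$, $0.6$ and $0.7$. The limits in Theorem \ref{Tsize} are about $0.089$, $0.165$ and $1$. The dimension of the examples in the proof is only of the order of the number of blocks.
\end{Rem}

\subsection{Change in the marginal distribution}

The Cram\'er--von Mises test of \cite{STW} for $\R^d$-valued data $V_i$ is the above test applied to $Y_i=1_{\{V_i\le\cdot\}}$ in $H=L^2(w(t)\,dt)$, where $w$ is positive and integrable. For fixed $d$ and $w$ the indicators lie in a compact subset of $H$, and this excludes the examples behind Theorem \ref{Tsize}.

\begin{Cor}\label{Ccvm}
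Fix $d$, $w$ and $K$. The rejection probability of the Cram\'er--von Mises test tends to $\alpha$, uniformly over all stationary $(V_i)$ with $(Y_i-EY_i)\in\PK$. Only $p\to\infty$ and $p=o(n)$ are required of the block length.
\end{Cor}

\appendix
\section{Preliminary results}

Constants $C$ depend only on $\delta$ and $K$. In this section $\eps=\eps_n$ is any bounded sequence with $\eps\ge\|S\|_{\HS}+k^{-1/2}+p^{-1}$. In particular $\eps\ge n^{-1/3}$.

The following facts are Anderson's inequality \cite{And}, log-concavity, and a consequence of Ehrhard's inequality \cite{Ehr}. See \cite{Bog} for infinite dimensions.

\begin{The}\label{Tgauss}
Let $G$ be a centered Gaussian element of a separable Banach space.
\begin{enumerate}
\item[(i)] If $A$ is closed, convex and symmetric, then $P(G+y\in A)\le P(G\in A)$ for all $y$.
\item[(ii)] If $A,A_1,\dots,A_J$ are closed and convex and $A\supset(A_1+\dots+A_J)/J$, then $P(G\in A)\ge\min_jP(G\in A_j)$.
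\item[(iii)] If $f$ is continuous and convex, then $y\mapsto\Phi^{-1}(P(f(G)\le y))$ is concave.
\end{enumerate}
\end{The}

We also use two maximal inequalities from \cite{Mor}, whose proofs need only the triangle inequality. Let $R_0,\dots,R_J$ be random elements of a Hilbert space. If $E\|R_j-R_i\|^4\le c(j-i)^2$ for all $i<j$, then $E\max_j\|R_j-R_0\|^4\le CcJ^2$. If $E\|R_j-R_i\|^2\le c(j-i)$ for all $i<j$, then $E\max_j\|R_j-R_0\|^2\le cJ\log_2^2(2J)$.

For finitely supported real sequences $v,w$ on $\mathbb Z$ we write $v\cdot w$ for the scalar product and $|w|_1,|w|_2,|w|_\infty$ for the usual norms. Put $X(w)=\sum_iw_iX_i$, $(\tau_hw)_i=w_{i+h}$, $\nabla w=\tau_1w-w$, and
\[
[w]^2=\|S\|_{\HS}|w|_2^2+|\nabla w|_2^2,\qquad\omega(w)=[w]^2+|w|_2|w|_\infty .
\]
For a bounded 4-linear form $\Lambda$ and a centered vector $(V_1,\dots,V_4)$ with independent copy $(V_1',\dots,V_4')$, define $\cum_\Lambda(V_1,\dots,V_4)$ as
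\[
E\big[\Lambda(V_1,V_2,V_3,V_4)-\Lambda(V_1,V_2,V_3',V_4')-\Lambda(V_1,V_2',V_3,V_4')-\Lambda(V_1,V_2',V_3',V_4)\big].
\]
It vanishes for jointly Gaussian variables, and also when the four variables split into two independent groups. The next lemma uses the coupling method of \cite{BBD}.

\begin{Lem}\label{Lcoup}
Under Conditions 1--3 there is a nonincreasing sequence $(\theta_g)_{g\ge0}$ with $\sum_g(g+1)^2\theta_g\le C$, hence $\theta_g\le C(g+1)^{-3}$, for which the following holds.
\begin{enumerate}
\item[(i)] Let $I_1,\dots,I_J$ be finite intervals with $\min I_{s+1}-\max I_s\ge g\ge1$. On an enlarged space there are independent vectors $(X_i')_{i\in I_s}$, distributed as $(X_i)_{i\in I_s}$, such that $\|X_i-X_i'\|_{L^r}\le\theta_g$ for $r=(4+\delta)/(1+\delta)$. Moreover $E\|X_i\otimes X_j-X_i'\otimes X_j'\|_{\tr}\le C\theta_g$.
\item[(ii)] $\|\Gamma_h\|_{\tr}\le C\theta_{|h|}$, and $\|S_j-S+B/j\|_{\tr}\le Cj^{-2}$ for $j\ge1$.
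\item[(iii)] $|\cum_\Lambda(X(v),X(w),X(v),X(w))|\le C\|\Lambda\|\,|v|_2^2|w|_\infty^2$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) For $g<3$ take a large constant as $\theta_g$. Otherwise let $m=\lfloor g/3\rfloor$, choose $j\in\{1,\dots,m\}$ with minimal $a_j$, and put $\tilde X_i=E[X_i|\mathcal F_{i-j}^{i+j}]$. Interpolation between $L^1$ and $L^{4+\delta}$ gives $\|X_i-\tilde X_i\|_{L^r}\le Ca_j^{\delta/(3+\delta)}$. Berbee's lemma \cite{Ber}, applied successively, gives independent copies of the vectors $(\tilde X_i)_{i\in I_s}$, each of which differs from its original with probability at most $\beta(m)$. By H\"older's inequality this costs $C\beta(m)^{\delta/(4+\delta)}$ in $L^r$.

Now draw $(X_i')_{i\in I_s}$, independently for each $s$, from the conditional law of $(X_i)_{i\in I_s}$ given $(\tilde X_i)_{i\in I_s}$, evaluated at the copy. This costs the first error once more. Let $\theta_g$ be the sum of the three bounds. The last claim follows from H\"older's inequality.

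(ii) The first bound follows from (i) with two single points. The second follows from $S_j-S+B/j=\sum_{|h|\ge j}(|h|/j-1)\Gamma_h$.

(iii) Order four indices, split them at the largest gap $g$ between neighbours, and apply (i). Since $1/r+3/(4+\delta)=1$, we get $|\cum_\Lambda(X_{i_1},\dots,X_{i_4})|\le C\|\Lambda\|\theta_g$. When one index is fixed, $O((g+1)^2)$ quadruples have largest gap $g$. Expand by multilinearity and use $2|v_{i_1}v_{i_3}|\le v_{i_1}^2+v_{i_3}^2$.
\end{proof}

\begin{Lem}\label{Lmom}
\begin{enumerate}
\item[(i)] $\|\Cov(X(v),X(w))-(v\cdot w)S\|_{\tr}\le C|v|_2|\nabla w|_2$. Also $E\langle X(v),X(w)\rangle=(v\cdot w)\tr S+O([v][w])$.
\item[(ii)] $\|\Cov(X(v),X(w))\|_{\HS}\le C[v][w]$.
\item[(iii)] $\Var\langle X(v),X(w)\rangle\le C([v]^2[w]^2+|v|_2^2|w|_\infty^2)$ and $E\|X(w)\|^4\le C|w|_2^4$.
\item[(iv)] Let $V_1,V_2$ be independent. Let $V_1$ be distributed as $X(v)$ or be centered Gaussian with the same covariance, and likewise for $V_2$ and $X(w)$. Then $E\langle V_1,V_2\rangle^4\le C\omega(v)^2\omega(w)^2$.
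\end{enumerate}
\end{Lem}

\begin{proof}
We have $\Cov(X(v),X(w))=\sum_h(v\cdot\tau_hw)\Gamma_h$ and $|w-\tau_hw|_2\le|h||\nabla w|_2$, which gives the first claim. Since $\tr\Gamma_h=\tr\Gamma_{-h}$, the trace equals
\[
(v\cdot w)\tr S-\tfrac12\sum_h(v-\tau_hv)\cdot(w-\tau_hw)\tr\Gamma_h ,
\]
and (i) follows. In the same way the covariance operator of $X(w)$ is $A_w=|w|_2^2S-\frac12\sum_h|w-\tau_hw|_2^2\Gamma_h$, so $\|A_w\|_{\HS}\le C[w]^2$.

Let $X'$ be an independent copy of $X$. The square of the left side of (ii) is
\[
E\langle X(v),X'(v)\rangle\langle X(w),X'(w)\rangle\le\|A_v\|_{\HS}\|A_w\|_{\HS}.
\]
For (iii) take $\Lambda=\langle x_1,x_2\rangle\langle x_3,x_4\rangle$. The variance is the cumulant in Lemma \ref{Lcoup}(iii) plus two terms, each at most $E\langle X(v),X'(w)\rangle^2=\tr(A_vA_w)\le C[v]^2[w]^2$. The fourth moment bound follows because $[w]\le C|w|_2$.

For (iv) take $\Lambda(x_1,\dots,x_4)=E\prod_a\langle x_a,V_2\rangle$. By Lemma \ref{Lcoup}(iii),
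\[
\|\Lambda\|\le\sup_{\|x\|=1}E\langle x,V_2\rangle^4\le3\|A_w\|^2+C|w|_2^2|w|_\infty^2\le C\omega(w)^2 .
\]
Now $E\langle V_1,V_2\rangle^4=\cum_\Lambda(V_1,V_1,V_1,V_1)+3E\langle A_vV_2,V_2\rangle^2$, and the cumulant is at most $C\omega(v)^2\omega(w)^2$. Using the form $\langle A_vx_1,x_2\rangle\langle A_vx_3,x_4\rangle$, the last expectation is at most $3\|A_v\|_{\HS}^2\|A_w\|_{\HS}^2+C\|A_v\|^2|w|_2^2|w|_\infty^2$.
\end{proof}

Call $w$ \emph{tame} if it vanishes outside $\{1,\dots,n\}$, if $|w|_\infty\le Cn^{-1/2}\log n$, and if $|\nabla(w1_I)|_2^2\le C(|I|/p+1)n^{-1}\log^2n$ for every interval $I$. For tame $w$ and a union $A$ of $J$ disjoint intervals,
\begin{equation}\label{tame}
[w1_A]^2\le C\frac{\log^2n}n(\eps|A|+J),\qquad\omega(w1_A)\le C\frac{\log^2n}n(\eps|A|+J+|A|^{1/2}).
\end{equation}
The next proof uses Lindeberg's method for quadratic forms, as in \cite{XZW} for independent vectors.

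\begin{Lem}\label{Lrep}
Fix $d$ and let $w^1,\dots,w^d$ be tame. Let $G^1,\dots,G^d$ be centered and jointly Gaussian in $H$, with $\|\Cov(G^a,G^{a'})\|_{\HS}=O(\eps)$ and
\[
\|\Cov(X(w^a),X(w^{a'}))-\Cov(G^a,G^{a'})\|_{\HS}=o(\eps)\quad\text{for all }a,a'.
\]
Then $(\|X(w^a)\|^2-E\|X(w^a)\|^2)_{a\le d}\approx_\eps(\|G^a\|^2-E\|G^a\|^2)_{a\le d}$.
\end{Lem}

\begin{proof}
Split $\{1,\dots,n\}$ into $J\le Cn^{1/4}$ intervals $I_1,\dots,I_J$ of length at most $\lceil n^{3/4}\rceil$, separated by gaps of length $\lceil\sqrt n\rceil$. Let $I_0$ be the union of the gaps. By \eqref{tame} and $\eps\ge n^{-1/3}$,
\[
[w^a]^2\le C\eps\log^2n,\qquad\omega(w^a1_{I_s})\le\omega_0:=C\eps n^{-1/4}\log^2n\quad(0\le s\le J).
\]
By Lemma \ref{Lmom}(ii) and (iii), deleting $I_0$ changes the covariances by $o(\eps)$ in Hilbert--Schmidt norm and the centered squared norms by $o(\eps)$ in $L^2$. Next apply Lemma \ref{Lcoup}(i). This changes the covariances in trace norm, and the squared norms in $L^1$, by at most $C\max_a|w^a|_1^2n^{-3/2}=o(\eps)$. So we may replace $X(w^a)$ by $\sum_sV_s^a$, where the vectors $V_s=(X'(w^a1_{I_s}))_{a\le d}$ are independent.

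Let $\tilde G_s$ be independent centered Gaussian vectors with the covariances of the $V_s$. For both families the sum of the squared norms of the summands has variance at most $CJ\omega_0^2=o(\eps^2)$. It remains to compare the forms $\sum_{s\ne s'}\langle V_s^a,V_{s'}^a\rangle$ with their Gaussian versions.

Replace $V_s$ by $\tilde G_s$ one at a time. The form depends on $V_s^a$ only through $2\langle V_s^a,R_s^a\rangle$, where $R_s^a$ is the sum of the other current vectors. Hence the conditional moments of orders one and two do not change. Given $V_s$, the terms of $\langle V_s^a,R_s^a\rangle$ are independent and centered. Lemma \ref{Lmom}(iv) therefore gives $E\langle V_s^a,R_s^a\rangle^4\le CJ^2\omega_0^4$, and the same holds for $\tilde G_s^a$. For a test function with bounded derivatives up to order three, applied to the forms divided by $\eps$, the total Taylor error is
\[
O\big(J(J\omega_0^2)^{3/2}\eps^{-3}\big)=O(n^{-1/8}\log^6n).
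\]

Finally we compare $\sum_s\tilde G_s$ with $G=(G^a)_a$. Their covariance operators on $H^d$ are $O(\eps)$ and differ by $o(\eps)$ in Hilbert--Schmidt norm. If $G$ has covariance $A$, the cumulant of order $j\ge2$ of $\sum_at_a\|G^a\|^2/\eps$ is $2^{j-1}(j-1)!\tr[(\mathrm{diag}(t)A/\eps)^j]$. So the cumulants for the two vectors differ by $o(1)$ and are bounded by $j!\,c_t^j$. The method of moments along subsequences and the Cram\'er--Wold device finish the proof.
\end{proof}

We shall condition on the bootstrap draws rather than on the data. Let $U_1,\dots,U_k$ be the indices of the drawn blocks. For $0\le m\le N$, $j\le k$ and $l\le p$ put $\phi_m(j,l)=1_{\{(j-1)p+l\le m\}}-m/N$. Define sequences $\bar w_m$ on $\{1,\dots,n\}$ and $\bar w_m^*$ on $\{1,\dots,N\}$ by
\[
\bar w_m(i)=\frac{1_{\{i\le m\}}-m/n}{\sqrt n},\qquad\bar w_m^*\big((a-1)p+l\big)=\frac1{\sqrt N}\sum_{j:\,U_j=a}\phi_m(j,l).
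\]
Let $w_m=\sigma\bar w_m$ and $w_m^*=\sigma\bar w_m^*$ be the pointwise products. Then
\[
T_n=\max_m\|X(w_m)\|,\qquad T_n^*=\max_m\|X(w_m^*)\| .
\]
A second, independent set of draws is marked by $**$. Put $m_0=p\lfloor k/2\rfloor$.

Let $\Omega_n$ be the event that no block is drawn more than $\log n$ times. Then $P(\Omega_n^c)\le k/\lfloor\log n\rfloor!\to0$. The sequence $\bar w_m^*$ has at most one jump inside a block, and $\sigma_i\le1+K$. Since $\sigma$ has bounded variation, all the above sequences are tame on $\Omega_n$.

\begin{Lem}\label{Ldraw}
\begin{enumerate}
\item[(i)] Let $L=m'-m>0$, and let $v$ be $w_{m'}-w_m$ or $w_{m'}^*-w_m^*$. Then $E|v|_2^4\le C(L/n)^2$ and $E|\nabla v|_2^4\le C(L/p+1)^2/n^2$.
\item[(ii)] $F_m=|w_m^*|_2^2-\frac mN(1-\frac mN)$ satisfies $E(F_{m'}-F_m)^2\le CL/(nk)$. Moreover $|w_m^*|_2^2-|\bar w_m^*|_2^2=O_P(\rho k^{-1/2}+k^{-1})$.
\item[(iii)] If $m=sN$ and $m'=tN$ are multiples of $p$, then $w_m^*\cdot w_{m'}^*=s\wedge t-st+O_P(k^{-1/2})$ and $w_m^*\cdot w_{m'}^{**}=O_P(k^{-1/2})$.
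\item[(iv)] Let $v=\bar w_{m_0}^*$, and let $v'$ be $v$ or $\bar w_{m_0}^{**}$. Given the draws, $\Cov(X(v),X(v'))$ differs from $(v\cdot v')S_p$ by $O_P(k^{-1/2}p^{-1})$ in trace norm.
\item[(v)] $\sqrt{k/2}\,(4|\bar w_{m_0}^*|_2^2-1)$ converges in law to $N(0,1)$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Only the bootstrap case needs an argument. Write $v=\sigma\bar v$ and $\bar v=N^{-1/2}\sum_j\chi_j$, where $\chi_j$ is supported on block $U_j$ and has the values $\phi_{m'}(j,\cdot)-\phi_m(j,\cdot)$ there. Then $\sum_j|\chi_j|_2^2\le L$ and $\sum_j|\nabla\chi_j|_2^2\le C(L/p+1)$. The number $\nu_j$ of draws equal to $U_j$ has bounded moments of all orders. By the Cauchy--Schwarz inequality,
\[
N|\bar v|_2^2\le\sum_j\nu_j|\chi_j|_2^2,\qquad N|\nabla\bar v|_2^2\le2\sum_j\nu_j|\nabla\chi_j|_2^2 .
\]
Also $|\nabla v|_2^2\le C|\nabla\bar v|_2^2+2\sum_{i<n}(\sigma_{i+1}-\sigma_i)^2\bar v_i^2$ and $E\bar v_i^4\le C/n^2$. Minkowski's inequality gives (i).

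For the other parts we use the following bound. Let $U'$ be $U$ or an independent copy, let $h\in\mathbb Z$, and let $c_{jj'}$ be functions with $|c_{jj'}|\le d_j+d_{j'}$. Then
\begin{equation}\label{ES}
\Var\sum_{j,j'}c_{jj'}(U_j)1_{\{U'_{j'}=U_j+h\}}\le C\sum_jd_j^2 .
\end{equation}
Indeed, the sum of the terms that involve a given draw with index $j$ has second moment at most $C(d_j^2+k^{-1}\sum_{j'}d_{j'}^2)$. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, the variance is at most the sum of these second moments.

(ii) By \eqref{ES} with $d_j=C|\chi_j|_1/N$, the variance of $F_{m'}-F_m$ is at most $CpL/N^2\le CL/(nk)$. Put $s_l=k^{-1}\sum_a\sigma^2_{(a-1)p+l}$. Bounded variation and $\sum\sigma_i^2=n$ give $s_l=1+O(1/k)$. We have
\[
E|w_m^*|_2^2=\frac1N\sum_ls_l\Big\{\Big(1-\frac1k\Big)\sum_j\phi_m(j,l)^2+\frac1k\Big(\sum_j\phi_m(j,l)\Big)^2\Big\}.
\]
Since $|\sum_j\phi_m(j,l)|\le1$ and $\sum_{j,l}|\phi_{m+1}(j,l)-\phi_m(j,l)|\le2$, it follows that $|EF_{m+1}-EF_m|\le C/(nk)$. This proves the first claim. Applied also with $\sigma\equiv1$, it shows that $|w_m^*|_2^2-|\bar w_m^*|_2^2$ has mean $O(1/k)$. Its variance is at most $C\rho^2/k$, by \eqref{ES} with $d_j=\rho/k$.

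(iii) At multiples of $p$ the numbers $\phi_j=\phi_m(j,l)$ and $\phi_j'=\phi_{m'}(j,l)$ do not depend on $l$, and each family sums to zero. Hence the two scalar products have means $s\wedge t-st+O(1/k)$ and $0$. Their variances are $O(1/k)$ by \eqref{ES}.

(iv) Now let $\phi_j=\phi_{m_0}(j,l)$. The covariance is $\sum_hA_hS_{p,h}$, where $S_{p,h}=p^{-1}\sum_{i,i'=1}^p\Gamma_{hp+i'-i}$ and
\[
A_h=k^{-1}\sum_{j,j'}\phi_j\phi_{j'}1_{\{U'_{j'}=U_j+h\}}.
\]
Here $S_{p,0}=S_p$, $A_0=v\cdot v'$, and $\sum_{h\ne0}\|S_{p,h}\|_{\tr}\le p^{-1}\sum_g|g|\|\Gamma_g\|_{\tr}\le C/p$. For $h\ne0$ we have $|EA_h|\le1/k$ because $\sum_j\phi_j=0$, and $\Var A_h\le C/k$ by \eqref{ES}.

(v) We have $\phi_j^2=1/4+O(1/k)$ and
\[
|\bar w_{m_0}^*|_2^2=\frac14+O(1/k)+\frac2k\sum_jM_j,\qquad M_j=\phi_j\sum_{i<j}\phi_i\big(1_{\{U_i=U_j\}}-1/k\big).
\]
The $M_j$ are martingale differences with $EM_j^4\le C$. The conditional variance of $M_j$ is $k^{-1}\phi_j^2\sum_{i,i'<j}\phi_i\phi_{i'}(1_{\{U_i=U_{i'}\}}-1/k)$. It has mean $j/(16k)+O(1/k)$, and variance $O(1/k)$ by \eqref{ES}. The martingale central limit theorem gives $k^{-1/2}\sum_jM_j\Rightarrow N(0,1/32)$.
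\end{proof}

\begin{Lem}\label{Lloc}
Let $C_m$ stand for $X(w_m)$ or for $X(w_m^*)$. Probabilities refer to the joint law of the data and the draws.
\begin{enumerate}
\item[(i)] $E\max_{|m-m'|\le\ell}\|C_{m'}-C_m\|^4\le C\ell/n$ for $1\le\ell\le n$.
\item[(ii)] If $\eps\to0$ and $\rho^2\le\eps$, then
\[
T_n^2=\|X(w_{m_0})\|^2+\tfrac14D^2\tr S+o_P(\eps),\qquad T_n^{*2}=\|X(w_{m_0}^*)\|^2+o_P(\eps).
\]
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Lemmas \ref{Lmom}(iii) and \ref{Ldraw}(i) give $E\|C_{m'}-C_m\|^4\le C(m'-m)^2/n^2$. Apply the fourth moment maximal inequality on $O(n/\ell)$ intervals of length $2\ell$.

(ii) We treat both statistics together and drop the star. In the original case put $n'=n$, $t=m/n$ and
\begin{equation}\label{fdef}
f(t)=|w_m|_2^2=(1-t)^2\eta_n(t)+t^2(1-\eta_n(t)).
\end{equation}
In the bootstrap case put $n'=N$, $t=m/N$ and $f(t)=t(1-t)$, and read $D$ as $0$. Since $\eta_n(t)-t$ is $\rho$-Lipschitz, in both cases
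\begin{equation}\label{fquad}
\big|f(\tfrac12-y)-(\tfrac14-y^2+Dy)\big|\le2\rho y^2 .
\end{equation}
Let $R_m=\|C_m\|^2-f(t)\tr S$.

\emph{Step 1: long increments.} For $L=m'-m\ge1/(2\eps)$ we claim that
\begin{equation}\label{long}
E[(R_{m'}-R_m)^21_{\Omega_n}]\le C\eps^2L/n .
\end{equation}
With $v=w_{m'}-w_m$ and $w=w_{m'}+w_m$ we have $\|C_{m'}\|^2-\|C_m\|^2=\langle X(v),X(w)\rangle$. By Lemma \ref{Lmom}(i) and (iii), the second moment given the draws is at most
\[
C\big([v]^2[w]^2+|v|_2^2|w|_\infty^2+(F_{m'}-F_m)^2\big),
\]
where the last term is absent in the original case. Lemma \ref{Ldraw}(i) gives $E[v]^4\le C(\eps L/n)^2$ and $E[w]^4\le C\eps^2$. On $\Omega_n$ we have $|w|_\infty^2\le C\eps^2$. With Lemma \ref{Ldraw}(ii) this proves \eqref{long}.

\emph{Step 2: short increments.} We find an integer $\ell\ge1/(2\eps)$ with $\eps^9\le\ell/n\le2\eps^2$ and
\begin{equation}\label{short}
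\max_m\big|\|C_m\|^2-\|C_{\ell\lfloor m/\ell\rfloor}\|^2\big|=o_P(\eps).
\end{equation}
If $\eps\ge n^{-1/9}$, take $\ell=\lceil n\eps^8\rceil$. By (i) the left side is then $O_P(\eps^2)$.

Otherwise let $\ell$ be the largest power of two not exceeding $1/\eps$. Then $\ell\le\min(p,n^{1/3})$. Consider all dyadic intervals $(m,m']\subset(0,n']$ of length $L\le\ell$, and put $x=\eps/\log^2n$. Each difference in \eqref{short} is a sum of at most $\log_2n$ increments over such intervals. So it suffices to show that all these increments are $O(x)$ with probability tending to one.

Since $L\le p$, the interval $(m,m']$ meets at most two blocks. Hence $C_{m'}-C_m$ consists of at most two terms $X(v)$, with $v=\sigma1_I/\sqrt{n'}$ and $I$ an interval of length at most $L$, minus $L/n'$ times the normalized sum of all noise terms in the sample. The last part contributes $O_P(\ell/n)=o_P(x)$ to all increments of $\|C_m\|^2$ simultaneously.

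Fix draws in $\Omega_n$ and consider $\langle X(v),X(w)\rangle$ for the tame sequence $w=w_m+w_{m'}$. Write $w=w^-+w^0+w^+$. Here $w^0$ is the restriction to the points within distance $\sqrt n$ of $I$, and $w^\pm$ are the parts on either side. By \eqref{tame},
\[
[v]^2\le\frac Cn,\quad\omega(v)\le\frac{C\sqrt L}n,\quad[w^0]^2\le\frac{C\eps\log^2n}{\sqrt n},\quad\omega(w^\pm)\le C\eps\log^2n ,
\]
where the first two bounds follow directly from the bounded variation of $\sigma$. The mean of $\langle X(v),X(w^0)\rangle$ is $O(|v|_1|w|_\infty)=o(x)$. By Lemma \ref{Lmom}(iii) its variance is at most $C(\eps\sqrt n+L)n^{-2}\log^2n$.

By Lemma \ref{Lcoup}(i), $\langle X(v),X(w^\pm)\rangle$ is within $CLn^{-3/2}\log n$ in $L^1$ of a scalar product of independent vectors with the same marginal laws. By Lemma \ref{Lmom}(iv) that product has fourth moment at most $CL\eps^2n^{-2}\log^4n$. Markov's inequality now gives, for large $n$,
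\[
P(|\langle X(v),X(w)\rangle|>x)\le(\log n)^C\Big(\frac{\eps\sqrt n+L}{n^2\eps^2}+\frac L{n^{3/2}\eps}+\frac L{n^2\eps^2}\Big)\le\frac{4L(\log n)^C}{n^{3/2}\eps}.
\]
The lengths of the dyadic intervals sum to at most $n\log_2n$. The union bound is therefore $O(n^{-1/6}(\log n)^{C+1})$, which proves \eqref{short}.

\emph{Step 3: the maximum.} By \eqref{short} we may restrict $m$ to multiples of $\ell$ and replace $m_0$ by $m_1=\ell\lfloor m_0/\ell\rfloor$. Note that $m_1/n'=1/2+O(\eps^2)$. By \eqref{long} and the second moment maximal inequality, on this grid
\[
\max_m|R_m|=O_P(\eps\log(1/\eps)),\qquad\max_{|t-1/2|\le\eps^{1/3}}|R_m-R_{m_1}|=O_P(\eps^{7/6}\log(1/\eps)).
\]
For $|t-1/2|>\eps^{1/3}$, \eqref{fquad} and $|D|\le\sqrt\eps$ give $f(t)\le1/4-\eps^{2/3}/2$. As $\tr S\ge1/K$, the maximum is attained in the window $|t-1/2|\le\eps^{1/3}$ with probability tending to one. By \eqref{fquad} the maximum of $f$ over the grid points of the window is $(1+D^2)/4+o(\eps)$, and $f(m_1/n')=1/4+o(\eps)$. This proves (ii).
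\end{proof}

Part (ii) of the last lemma is the source of the formula in Theorem \ref{Tsize}.

\begin{Lem}\label{Lehr}
\begin{enumerate}
\item[(i)] Let $S$ depend on $n$, with $\tr S\le C$ and $\liminf\|S\|_{\HS}>0$. Every subsequence has a further subsequence along which $Z$ converges in law, and the limiting distribution function is continuous and strictly increasing where it is positive.
\item[(ii)] Let $V=\lambda_0\zeta_0+\sum_{j\ge1}\lambda_j(\zeta_j^2-1)$ with $\lambda_j\ge0$ and $\sum\lambda_j^2<\infty$. Let $s\ge0$ with $s+\Var V>0$, and let $q$ be the lower $(1-\alpha)$-quantile of $V+s\zeta$. Then
\[
P(V\ge q-bs)\le1-\Phi\big(\sqrt{z^2-b^2}\big)\qquad\text{for }0\le b<z .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
(i) The ordered eigenvalues satisfy $\lambda_{nj}\le C/j$. Along a subsequence they converge in $\ell^2$ to $(\lambda_j)$ with $\lambda_1>0$, and $\tr S\to c_0+\sum\lambda_j$ with $c_0\ge0$. Let $\mathsf b_j$ be independent real Brownian bridges. For each $t$,
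\[
\sum_j\lambda_{nj}\mathsf b_j(t)^2\to c_0t(1-t)+\sum_j\lambda_j\mathsf b_j(t)^2\quad\text{in }L^2 .
\]
The bound of Lemma \ref{Lloc}(i) holds for Brownian bridges by the same proof. So $Z^2$ converges in law to the maximum $M$ of the right side.

The variable $M$ is a continuous convex function of a Gaussian element. It is unbounded, and $M\ge c_0/4+\lambda_1\mathsf b_1(1/2)^2>c_0/4$ almost surely. A centered Gaussian measure charges every ball around zero, so the distribution function $F$ of $M$ is positive on $(c_0/4,\infty)$. By Theorem \ref{Tgauss}(iii), $\Phi^{-1}\circ F$ is finite, concave and unbounded above on this interval. Hence it is continuous and strictly increasing there.

(ii) If $V=0$, then $q-bs=(z-b)s>0$ and the probability is zero. Otherwise $V$ is unbounded above and has a continuous distribution function $F$. Theorem \ref{Tgauss}(iii), applied to the partial sums and followed by a passage to the limit, shows that $\Phi^{-1}\circ F$ is concave. So $g=F^{-1}\circ\Phi$ is convex and strictly increasing, and $V$ has the law of $g(\zeta')$.

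Put $u=\sqrt{z^2-b^2}$ and take a supporting line $g(y)\ge g(u)+a(y-u)$. Then $g(\zeta')+s\zeta\ge g(u)-au+a\zeta'+s\zeta$. Consequently
\[
q\ge g(u)-au+z\sqrt{a^2+s^2}\ge g(u)+bs,
\]
by the Cauchy--Schwarz inequality and $u^2+b^2=z^2$. Thus $P(V\ge q-bs)\le P(V\ge g(u))=1-\Phi(u)$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{Tineq}]
(i) We may take $S=1$. Write $W(s)=\mathsf b(s)+sW(1)$, where the Brownian bridge $\mathsf b$ is independent of $W(1)$. For $y\in\R$ and a bounded function $h$ on $[0,1]$ put
\[
P_y(h)=P\Big(\sup_t|\mathsf b(\eta(t))+(\eta(t)-h(t))y|\le x\Big).
\]
The constraint is jointly convex in $(\mathsf b,h)$. By Theorem \ref{Tgauss}(ii), the step function $h_J=J^{-1}\sum_{j=0}^{J-1}1_{(j/J,1]}$ therefore satisfies
\begin{equation}\label{mix}
P_y(h_J)\ge\min_jP_y(1_{(j/J,1]}).
\end{equation}

Let $\varphi$ be the standard normal density. Let $g_u$ be the density of $W(u)$ on the event $\max_{s\le u}|W(s)|\le x$; it vanishes outside $[-x,x]$. For $h=1_{(\tau,1]}$ and $u=\eta(\tau)$, the constraint holds whenever
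\[
\max_{s\le u}|W(s)|\le x\quad\text{and}\quad\max_{s\ge u}|W(1)-W(s)|\le x .
\]
These two events concern independent Brownian motions whose endpoints add up to $W(1)$. Hence $\varphi(y)P_y(h)\ge(g_u*g_{1-u})(y)$ for almost all $y$. For $u\in\{0,1\}$ the right side is read as $g_1(y)$.

We claim that $g_u*g_{1-u}\ge g_1$. On $[-x,x]$ the function $g_u$ equals its eigenfunction expansion
\[
\tilde g_u(y)=\frac1x\sum_{j=1,3,5,\dots}e^{-j^2\pi^2u/(8x^2)}\cos\frac{j\pi y}{2x}.
\]
Since $\tilde g_u(y\pm2x)=-\tilde g_u(y)$, we have $\tilde g_u\le g_u$ on $[-2x,2x]$. For $|y|\le x$ the orthogonality of the cosines gives
\[
g_1(y)=\int_{-x}^x\tilde g_u(v)\tilde g_{1-u}(y-v)\,dv\le\int_{-x}^xg_u(v)g_{1-u}(y-v)\,dv .
\]
For $|y|>x$ we have $g_1(y)=0$. This proves the claim.

Integrating \eqref{mix} against $\varphi$, we obtain
\[
P\Big(\sup_t|W(\eta(t))-h_J(t)W(1)|\le x\Big)\ge\int g_1(y)\,dy=P\Big(\max_s|W(s)|\le x\Big).
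\]
As $h_J(t)\to t$ uniformly, the same lower bound holds for $P(Z_\eta\le x)$.

For the reverse inequality let $\eta^\gamma$ be the piecewise linear time change with one knot at $(\gamma,1-\gamma)$. Then $Z_{\eta^\gamma}\ge\max_{s\le1-\gamma}|W(s)|-\gamma|W(1)|$. Let $\gamma\to0$ and use Fatou's lemma.

(ii) Let $W'$ be an independent copy of $W$. For $s\in[0,1]$ define
\[
\tilde W\Big(\frac s2\Big)=\frac{W'(s)+W(s)}2,\qquad\tilde W\Big(\frac{1+s}2\Big)=\tilde W\Big(\frac12\Big)+\frac{W'(s)-W(s)}2 .
\]
Since $W'+W$ and $W'-W$ are independent, $\tilde W$ has the law of $W$. The bridges $\tilde{\mathsf b}(t)=\tilde W(t)-t\tilde W(1)$ and $\mathsf b'(s)=W'(s)-sW'(1)$ satisfy
\[
2\tilde{\mathsf b}\Big(\frac s2\Big)=W(s)+\mathsf b'(s),\qquad2\tilde{\mathsf b}\Big(\frac{1+s}2\Big)=W(1)-W(s)+\mathsf b'(s).
\]
Condition on $\mathsf b'$ and apply Theorem \ref{Tgauss}(i) to the pair $(W,W(1)-W)$. This gives
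\[
P(Z\le x)\le P\Big(\max_s\|W(s)\|\le2x,\ \max_s\|W(1)-W(s)\|\le2x\Big).
\]
On the last event $Z_\eta\le2x$, because
\[
W(\eta(t))-tW(1)=(1-t)W(\eta(t))-t\big(W(1)-W(\eta(t))\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tapprox}]
We use two standard devices. First, Lemma \ref{Lrep} may be applied given the draws when its hypotheses hold in probability. Indeed, they then hold uniformly on sets of draws whose probability tends to one.

Second, suppose that the statistics $V^*,V^{**}$ from two independent sets of draws converge jointly, and unconditionally, to independent copies of $V$. Then for bounded continuous $g$ the variable $E[g(V^*)|\text{data}]$ has mean tending to $Eg(V)$ and variance tending to zero. So the conditional law converges in probability; see \cite{BK}. We apply this along subsequences, using tightness.

(i) Take $\eps$ constant and $m_a=p\lfloor ak/d\rfloor$ for $a=1,\dots,d$. By Lemma \ref{Lloc}(i), restricting $T_n$ and $T_n^*$ to these points causes an error of at most $C(1/d+1/k)^{1/4}$ in $L^4$. The same holds for $Z$ and $Z_{\eta_n}$, since $\eta_n$ is $(1+K)^2$-Lipschitz. So it is enough to treat fixed $d$.

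The cross-covariance of $W(\eta_n(t))-tW(1)$ at $m/n$ and $m'/n$ is exactly $(w_m\cdot w_{m'})S$. By Lemma \ref{Lmom}(i), the covariances of the $X(w_{m_a})$ are within $o(1)$ of these in trace norm. By Lemmas \ref{Lmom}(i) and \ref{Ldraw}(i), (iii), the covariances of the $X(w_{m_a}^*)$ and $X(w_{m_a}^{**})$, given the draws, are within $o_P(1)$ in trace norm of those of two independent bridges. The trace norm also controls the means of the squared norms. Lemma \ref{Lrep} now gives (i).

(ii) By Lemma \ref{Lloc}(ii) we need only consider the point $m_0$. We first remove $\sigma$. Let $\bar w$ be $\bar w_{m_0}$ or $\bar w_{m_0}^*$, and put $v=(\sigma-1)\bar w$ and $w=(\sigma+1)\bar w$. Then
\[
[w]^2=O_P(\eps),\qquad[v]^2\le C\rho^2[\bar w]^2+C|\bar w|_\infty^2=o_P(\eps).
\]
By Lemma \ref{Lmom}(i) and (iii),
\[
\|X(\sigma\bar w)\|^2-\|X(\bar w)\|^2=(|\sigma\bar w|_2^2-|\bar w|_2^2)\tr S+o_P(\eps).
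\]
The right side is $o_P(\eps)$, by \eqref{fquad} in the original case and by Lemma \ref{Ldraw}(ii) in the bootstrap case.

For $\bar w=\bar w_{m_0}$ we have $|\bar w|_2^2=1/4+O(k^{-2})$ and $|\nabla\bar w|_2=O(n^{-1/2})$. By Lemma \ref{Lmom}(i), the covariance of $2X(\bar w)$ is $S+o(\eps)$ in trace norm. Lemma \ref{Lrep} gives the statement for $T_n$.

For the bootstrap note that $\|S_p-S\|_{\tr}\le C/p$, so $\|S_p\|_{\HS}\le C\eps$. We use Lemma \ref{Ldraw}(iv), and Lemma \ref{Ldraw}(iii) with $\sigma\equiv1$. They show that Lemma \ref{Lrep} applies to $2\bar w_{m_0}^*$ and $2\bar w_{m_0}^{**}$, with two independent $N(0,S_p)$ vectors. Given the draws, the two centered squared norms therefore behave on the scale $\eps$ like independent copies of $Q(S_p)-\tr S_p$. This law does not depend on the draws. By Lemma \ref{Ldraw}(iv) the first conditional mean is
\[
\tr S_p+(4|\bar w_{m_0}^*|_2^2-1)\tr S+o_P(\eps),
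\]
and the second is an independent copy. Lemma \ref{Ldraw}(v) and the second device, applied to $(4T_n^{*2}-\tr S)/\eps$, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tfactor}]
For the upper bounds fix $K$ and an arbitrary sequence of models.

(i) Here $S$ is a number in $[1/K,C]$. Theorem \ref{Tapprox}(i) gives $q_n^*/\sqrt S\to x_\alpha$ in probability. The upper bound follows from Theorems \ref{Tapprox}(i) and \ref{Tineq}(i), since $\max|W_0|$ has a continuous distribution. For the lower bound take independent standard normal $X_i$ and a sequence $\sigma$ with one jump such that $\eta_n\to\eta^\gamma$. This model is admissible for large $K$. Then let $\gamma\to0$.

(ii) Pass to a subsequence along which $\|S\|_{\HS}$ converges. Suppose first that the limit is positive. By Lemma \ref{Lehr}(i) we may assume that $Z$ has a limiting distribution function $F$ and that $q_n^*\to q=F^{-1}(1-\alpha)$ in probability. For each $\gamma\in(0,q)$, Theorems \ref{Tapprox}(i) and \ref{Tineq}(ii) give
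\[
\limsup P(T_n>2q_n^*)\le\limsup P\big(Z_{\eta_n}>2(q-\gamma)\big)\le1-F(q-\gamma).
\]
The right side tends to $\alpha$ as $\gamma\to0$.

Now suppose that $\|S\|_{\HS}\to0$. The variable $\|W(\eta_n(t))-tW(1)\|^2$ has mean $f(t)\tr S$, with $f$ given by the right side of \eqref{fdef}, and variance at most $2\|S\|_{\HS}^2$. The discretization in the proof of Theorem \ref{Tapprox}(i) then yields
\begin{equation}\label{flat}
T_n^2=\tr S\,\max_tf(t)+o_P(1),\qquad4q_n^{*2}=\tr S+o_P(1).
\end{equation}
We have $f(t)\le1-t\eta_n(t)-(1-t)(1-\eta_n(t))$. As $\eta_n$ is $(1+K)^2$-Lipschitz, the point $(t,\eta_n(t))$ stays away from $(0,1)$ and $(1,0)$. So $\max f$ is bounded away from one, and the rejection probability tends to zero.

(iii) Let $P_d$ be an orthogonal projection of rank $d$. Take independent $X_i\sim N(0,P_n/n)$ and $\sigma$ as in (i). Since $f(\gamma)\ge(1-\gamma)^3+o(1)$, \eqref{flat} shows that the rejection probability tends to one when $(1-\gamma)^3>c^2/4$.
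\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsize}]
\emph{Lower bound.} Choose $\psi\in(0,1)$ with $2\psi/(1-\psi^2)=\kappa$. Let $X$ be the stationary solution of
\[
X_i=\psi X_{i-1}+\xi_i,\qquad\xi_i\text{ independent }N\big(0,(1-\psi)^2P_d/d\big).
\]
Then $S=P_d/d$, $B=\kappa S$, $a_m\le\psi^{m+1}$, and $\beta(m)=0$ for $m\ge1$. The moments of $\|X_0\|$ are bounded uniformly in $d$. So there is $K_0(\delta,\kappa)\ge2$ such that $X\in\PK$ for all $d$ and all $K\ge K_0$.

Replacing $\rho_n$ by $\min(\rho_n,k^{-1/8})$ makes the class smaller and does not change $b$. So we may assume $\rho_n\to0$. Let $\sigma_i^2=1+\rho_n$ on the first half of the sample and $\sigma_i^2=1-\rho_n$ on the second half. If $n$ is odd, put $\sigma_i=1$ at the middle point. Then $D=\rho_n(1+O(1/n))$.

Fix $t>0$ and take $d=\lceil t^2k\rceil$. We have $Q(S)=\chi_d^2/d$ and $Q(S_p)=(1-\kappa/p+O(p^{-2}))Q(S)$. Theorem \ref{Tapprox}(ii) and the central limit theorem for $\chi_d^2$ give
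\[
4T_n^2-1\approx_\eps\rho_n^2+\sqrt{2/d}\,\zeta,\qquad4T_n^{*2}-1\approx_\eps-\kappa/p+\sqrt{2/d+2/k}\,\zeta .
\]
If $b=\infty$, then $\eps\asymp\rho_n^2+\kappa/p$ and the normal terms are negligible. The rejection probability tends to one. If $b<\infty$, then $\eps\asymp k^{-1/2}$, and the rejection probability tends to
\[
1-\Phi\big(z\sqrt{1+t^2}-bt\big).
\]
The infimum of $z\sqrt{1+t^2}-bt$ over $t>0$ is $\sqrt{z^2-b^2}$ for $b\le z$ and $-\infty$ for $b>z$. This proves all the lower bounds.

\emph{Upper bound.} Let $b<z$, so that $\rho_n^2+1/p=O(k^{-1/2})$. Take models whose rejection probability is within $1/n$ of $\pi_n$. It suffices to prove the bound along a further subsequence of any given subsequence.

Suppose that $\|S\|_{\HS}$ is bounded away from zero. Since $\eta_n$ tends uniformly to the identity, $Z_{\eta_n}-Z\to0$ in probability. By Theorem \ref{Tapprox}(i) and Lemma \ref{Lehr}(i), the rejection probability tends to $\alpha$, which does not exceed the claimed value.

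It remains to treat $\|S\|_{\HS}\to0$. Let $\eps$ be as in Theorem \ref{Tapprox}(ii). Since $S_j\ge0$, Lemma \ref{Lcoup}(ii) gives $\|B^+\|\le j\|S\|+C/j$ in operator norm for every $j$. Hence $\|B^+\|_{\HS}^2\le\|B^+\|\tr B^+\to0$, and $Q(B^+)=\tr B^+ +o_P(1)$. With \eqref{kappa} we get
\begin{equation}\label{bias}
Q(S_p)\ge Q(S)-\frac{Q(B^+)}p+O_P(p^{-2})\ge Q(S)-\frac{\kappa\tr S}p+o_P(\eps).
\end{equation}
Pass to a subsequence along which $\|S\|_{\HS}/\eps$ and each ordered eigenvalue of $S/\eps$ converge, and along which
\[
\sqrt{2/k}\,\tr S/\eps\to s,\qquad\sqrt{k/2}\,\kappa/p\to b',\qquad\sqrt{k/2}\,\rho_n^2\to b''.
\]
Then $b'+b''=b$. Lyapunov's central limit theorem, applied to the small eigenvalues, shows that $(Q(S)-\tr S)/\eps$ converges in law to a variable $V$ as in Lemma \ref{Lehr}(ii). Its variance is $2\lim\|S\|_{\HS}^2/\eps^2$. If $s=0$, then $\|S\|_{\HS}/\eps\to1$, so in every case $s+\Var V>0$.

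Let $q$ be the lower $(1-\alpha)$-quantile of $V+s\zeta$. Theorem \ref{Tapprox}(ii) and \eqref{bias} give
\[
(4q_n^{*2}-\tr S)/\eps\ge q-b's+o_P(1).
\]
Moreover $D^2\tr S/\eps\le b''s+o(1)$. By the approximation for $T_n$ and Lemma \ref{Lehr}(ii),
\[
\limsup P(T_n>q_n^*)\le P(V+b''s\ge q-b's)\le1-\Phi\big(\sqrt{z^2-b^2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{Ciff}]
For every $\kappa>0$ the two conditions together are equivalent to $b_n\to0$. By Lemma \ref{Lcoup}(ii) and Condition 4, all members of $\PK$ satisfy \eqref{kappa} with one $\kappa=\kappa(\delta,K)$. Sufficiency follows from Theorem \ref{Tsize} with $b=0$, after enlarging $K$ if necessary. If the conditions fail, take $\kappa=1$ and a subsequence with $b_n\to b\in(0,\infty]$. The lower bound above applies along this subsequence and exceeds $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Ccvm}]
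By dominated convergence, the map $x\mapsto1_{\{x\le\cdot\}}$ extends continuously from $[-\infty,\infty]^d$ to $H$. Its range is therefore compact. Let $P_r$ project onto the first $r$ elements of an orthonormal basis. Then $\|(I-P_r)(Y_0-EY_0)\|\le\gamma_r$, where $\gamma_r\to0$ depends only on $w$. By Lemma \ref{Lcoup}(ii),
\[
\tr((I-P_r)S)\le\sum_h\min\big(\gamma_r^2,\,C(1+|h|)^{-3}\big)\le\frac1{2K}
\]
for some $r$ that does not depend on the process. Hence $\|S\|_{\HS}\ge\tr(P_rS)/\sqrt r\ge1/(2K\sqrt r)$. Theorem \ref{Tapprox}(i) with $\sigma\equiv1$ and Lemma \ref{Lehr}(i) show that the rejection probability tends to $\alpha$ along every sequence of such processes.
\end{proof}

\end{document}
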